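# Narrower confidence bands with higher coverage under progressive type-II censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact confidence bands of Bedbur and Mies for a two-parameter exponential distribution function are equivariant under changes of location and scale. We ask whether an equivariant band can be made smaller for every sample without losing coverage probability at any parameter. Under a mild compactness condition, every such band is dominated by one that almost surely has smaller area and smaller maximum width, and whose coverage probability is strictly larger at every parameter. Unless the boundaries of the band are pieced together from exponential distribution functions, the dominating band can be chosen narrower at all time points simultaneously. This restriction cannot be dropped, since a certain band based on a trapezoidal region is proved to admit no such improvement. An explicit improvement of one known band is applied to a data set. The domination results extend to sequential order statistics and to location-scale families with a positive continuous density.

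**Keywords:** admissibility; confidence band; coverage probability; equivariance; location-scale family; Stein effect

## 1 Introduction

In a progressively type-II censored life test, $n$ units are put on test and $R_j$ surviving units are withdrawn at the $j$-th failure, until $m$ failures have been seen; see [2]. Such samples are often small. A confidence band for the underlying cumulative distribution function (cdf) should therefore keep its level in finite samples, and it should be no wider than necessary.

Parametric bands are usually built from Kolmogorov-Smirnov type statistics [14, 20] or from confidence regions for the parameters [8, 11, 12]. For the two-parameter exponential distribution under progressive censoring, Bedbur and Mies [3] derive six exact bands and rank them on a data set by area and maximum width. They also observe that the Kolmogorov-Smirnov type band can be trimmed at no cost in coverage. Optimality of average width within prescribed classes of bands has been studied in regression [17].

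Trimming suggests the following question. Once nothing more can be trimmed, can a band still be narrowed for free, if its vertical sections may also be moved? We show that the answer is yes for every equivariant band that satisfies a compactness condition and has a curved boundary. If only the area and the maximum width have to decrease, no curvature is needed. So no further optimization among equivariant bands of this kind can give a band that is admissible for these two criteria. We also exhibit an equivariant band that no band whatsoever can improve pointwise.

The closest earlier work concerns single parameters. Stein [21] and Brown [6] improved equivariant scale estimators by using the ratio of the location estimate to the scale estimate. For the exponential distribution, see [1, 5], and [18] for quantiles. Cohen [9] and Nagata [16] improved confidence intervals for the normal and the exponential scale parameter in this way. Improved confidence sets for a normal mean are surveyed in [7]. We borrow the use of this ratio. Results for parameter sets do not transfer to bands, however. The parameters covered by a band form a convex set, the size of the band is not the volume of that set, and pointwise narrowing imposes one constraint for each time point. We know of no earlier inadmissibility result for parametric bands for a cdf.

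The paper is organized as follows. Section 2 introduces the model. The general improvements are stated in Section 3.1, and two bands based on trapezoidal regions are treated in Section 3.2. A data example follows in Section 4, extensions in Section 5, and the conclusion in Section 6. Proofs are given in the appendix.

## 2 Progressively type-II censored order statistics

Let $1<m\le n$, let $F$ be the standard exponential cdf, and put $F_\vartheta(x)=F((x-\mu)/\sigma)$ for $\vartheta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$. Let $\mathbf X=(X_1,\dots,X_m)$ be progressively type-II censored order statistics from $F_\vartheta$ with scheme $(R_1,\dots,R_m)$, and write $\gamma_j=\sum_{i\ge j}(R_i+1)$. The maximum likelihood estimators are

$$\hat\mu=X_1,\qquad \hat\sigma=\frac1m\sum_{j=2}^m\gamma_j(X_j-X_{j-1}).\tag{1}$$

Define

$$S=\frac{\hat\mu-\mu}{\sigma},\qquad T=\frac{\hat\sigma}{\sigma},\qquad \mathbf Y=\frac{\mathbf X-\hat\mu\mathbf 1}{\hat\sigma}.$$

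With $X_0=\mu$, the spacings $\gamma_j(X_j-X_{j-1})/\sigma$ are independent and standard exponential [2]. Hence $S$, $T$ and $\mathbf Y$ are independent, and their laws are free of $\vartheta$. The variable $nS$ has cdf $F$, and $mT$ has cdf $G_{m-1}$, where $G_k$ is the gamma cdf with shape $k$ and scale 1. Thus $(S,T)$ has density

$$f(s,t)\propto t^{m-2}e^{-ns-mt},\qquad s\ge0,\ t>0.\tag{2}$$

Writing $\eta=\mu/\sigma$, we have

$$F_\vartheta(\hat\mu+\hat\sigma x)=F(S+Tx),\qquad \frac{\hat\mu}{\hat\sigma}=\frac{\eta+S}{T}.\tag{3}$$

Throughout, "almost surely" means almost surely under every $\vartheta$.

## 3 Narrowing confidence bands for the baseline cdf

A *band* is a random set $B=B(\mathbf X)\subseteq\mathbb R^2$ whose vertical sections are intervals. It *covers* $F_\vartheta$ if it contains the graph of $F_\vartheta$. We assume that the pairs $(\mathbf X,\vartheta)$ for which this happens form a Borel set. The length $D_B(x)$ of the section at $x$ is assumed measurable in $x$. The area and the maximum width are

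$$A(B)=\int D_B(x)\,dx,\qquad W(B)=\sup_xD_B(x).$$

The band is *equivariant* if $B(a\mathbf 1+b\mathbf X)=\{(a+bx,y):(x,y)\in B(\mathbf X)\}$ for all $a\in\mathbb R$ and $b>0$. By (3), it then covers $F_\vartheta$ if and only if $(S,T)$ lies in the set

$$\{(s,t):\ s\ge0,\ t>0,\ (x,F(s+tx))\in B(\mathbf Y)\text{ for all }x\}.\tag{4}$$

Its coverage probability is therefore a constant, the exact level $1-p$.

The set (4) is convex, since each $x$ restricts $s+tx$ to an interval. Let $K=K(\mathbf Y)$ be its closure. We call $B$ *proper* if, almost surely, $K$ is a compact subset of $\{t>0\}$ with interior points. In that case put

$$\ell(x)=\min_K(s+tx),\qquad u(x)=\max_K(s+tx).$$

The function $\ell$ is concave and $u$ is convex. The section of $B(\mathbf Y)$ at $x$ contains the open interval from $F(\ell(x))$ to $F(u(x))$. These two functions are the boundaries of the trimmed band in standardized time.

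A *break point* is a point of $I=\{x:F(\ell(x))>0\}$ that has no neighbourhood on which both $\ell$ and $u$ are affine. Near every other point of $I$, each boundary coincides with a cdf from the model. We call $B$ *curved* if it almost surely has uncountably many break points.

The bands $B_1,B_2,B_3$ of [3] are proper. So are the Kolmogorov-Smirnov type bands $B_4,B_4',B_4''$ whenever $W(B_4)<1$. The explicit forms in [3, Theorems 3.2 and 3.5] show that $B_3$ and the last three bands are curved. The bands $B_1$ and $B_2$ have one break point each.

### 3.1 Improvements of Equivariant Bands

**Theorem 3.1.** *Let $B$ be a proper, curved, equivariant band with exact level $1-p$. Then there are a band $B^*$ and a constant $c>0$ with the following properties. Almost surely, $D_{B^*}(x)\le D_B(x)$ for all $x$, with strict inequality wherever $D_B(x)>0$. Moreover,*

$$P_\vartheta(B^*\text{ covers }F_\vartheta)\ \ge\ 1-p+\frac{c}{1+(\mu/\sigma)^2}\qquad\text{for all }\vartheta\in\Theta.\tag{5}$$

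The idea is as follows. Moving one vertical section up or down gains probability at one boundary point of $K$ and loses it at the opposite one. If the move depends suitably on $\hat\mu/\hat\sigma$, the first-order gain is positive for all but one value of $\eta$. That value is determined by the chord joining the two boundary points. The chords belonging to two different sections cross, so their exceptional values differ. Moving both sections therefore gives a gain for every $\eta$, and part of this gain pays for narrowing the whole band.

For the two criteria used in [3], curvature is not needed.

**Theorem 3.2.** *Let $B$ be any proper equivariant band with exact level $1-p$. Then there is a band $B^*$ that satisfies (5) for some $c>0$ and*

$$A(B^*)<A(B),\qquad W(B^*)<W(B)\qquad\text{almost surely}.$$

Both theorems hold for all $m\ge2$, all censoring schemes and all levels. The bands $B^*$ constructed in the appendix remain equivariant under a change of the unit of time.

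### 3.2 Bands Based on Trapezoidal Regions

The bands $B_1$ and $B_2$ come from the two trapezoidal regions of Wu [22]. A different allocation of the error probabilities in $B_2$ shows that Theorem 3.1 fails without curvature. Choose $\kappa>0$ and $0<v_1<v_2$ with

$$v_1^{m-1}e^{-(n-1)v_1}=v_2^{m-1}e^{-(n-1)v_2}.\tag{6}$$

Let $B_0$ be the union of the graphs of $F_\vartheta$ over

$$C_0=\Big\{(\mu,\sigma):\ \hat\mu-\kappa\hat\sigma\le\mu\le\hat\mu,\quad v_1\le\frac{\hat\mu-\mu+m\hat\sigma/n}{\sigma}\le v_2\Big\}.$$

**Theorem 3.3.** *The band $B_0$ is proper and equivariant, with exact level*

$$1-p=\big[1-(1+n\kappa/m)^{-(m-1)}\big]\,\big[G_m(nv_2)-G_m(nv_1)\big].$$

*Let $B$ be any band, not necessarily equivariant, with coverage probability at least $1-p$ for all $\vartheta$ and with $D_B\le D_{B_0}$ almost surely. Then, almost surely, $B\subseteq B_0$ and $D_B=D_{B_0}$. In particular, $B$ has exact level $1-p$.*

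Every level in $(0,1)$ arises in this way. By Theorem 3.2, the area and the maximum width of $B_0$ can still be reduced, but only by widening the band somewhere.

For $B_1$, a reduction in area can be given in closed form. This band is generated by the region

$$\alpha_1\le nS\le\alpha_2,\qquad \beta_1\le mT\le\beta_2,$$

which has probability $1-p$. For constants $r>0$ and $1<\lambda<\beta_2/\beta_1$, let $B_1^*$ be the band $B_1$ computed with $\hat\sigma/\lambda$ in place of $\hat\sigma$ if $n|\hat\mu|\le rm\hat\sigma$. Otherwise let $B_1^*=B_1$. This is a two-step rule of the kind used in [6, 9].

**Theorem 3.4.** *Suppose that $r(\lambda\beta_1+\beta_2)\le\alpha_2-\alpha_1$ and*

$$\frac{1-e^{-r(\lambda\beta_1+\beta_2)}}{1-e^{-2r\lambda\beta_1}}\,\big[G_{m-1}(\lambda\beta_2)-G_{m-1}(\beta_2)\big]\ \ge\ G_{m-1}(\lambda\beta_1)-G_{m-1}(\beta_1).\tag{7}$$

*Then $B_1^*$ has coverage probability at least $1-p$ for all $\vartheta$, and $W(B_1^*)=W(B_1)$. If $n|\hat\mu|\le rm\hat\sigma$, then $A(B_1^*)=A(B_1)/\lambda$.*

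## 4 Data Example

The insulating fluid data analysed in [3] have $m=8$, $n=19$, $\hat\mu=0.19$ and $\hat\sigma=8.635$. At the level 90.25% used there,

$$\alpha_1=0.0253,\qquad\alpha_2=3.6889,\qquad\beta_1=2.8144,\qquad\beta_2=13.0595.$$

The constants $r$ and $\lambda$ must be fixed before the data are seen. For illustration, take $r=0.1$ and $\lambda=1.2$. The two conditions of Theorem 3.4 become

$$1.644\le3.664\qquad\text{and}\qquad1.643\times0.02004\ge0.03124,$$

and both hold. Since $n\hat\mu/(m\hat\sigma)=0.052$, the contraction applies. The table compares the result with the values reported in [3].

| Band | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $B_4'$ | $B_4''$ | $B_1^*$ |
|---|---|---|---|---|---|---|---|
| $W$ | .54 | .57 | .59 | .50 | .50 | .47 | .54 |
| $A$ | 20.59 | 27.53 | 18.87 | $\infty$ | 18.70 | 17.90 | 17.16 |

For these data, $B_1^*$ has the smallest area. If $\mu=0$, the contraction applies with probability $1-1.1^{-7}\approx0.49$. Contracting for every sample would lower the level to 89.2%.

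## 5 Generalizations and Extensions

### 5.1 Sequential Order Statistics

Consider sequential order statistics with an exponential baseline and known positive parameters $\gamma_1,\dots,\gamma_m$. The normalized spacings are again independent and standard exponential [10]. Theorems 3.1–3.4 therefore hold with $\gamma_1$ in place of $n$, where Theorem 3.3 requires $\gamma_1>1$.

### 5.2 Other Location-Scale Families

Now let $F$ have a positive continuous density on $\mathbb R$, as in the normal, logistic and extreme value models. Keep the statistics (1), and drop the restriction $s\ge0$ in (4). Since $(\mathbf X-\mu\mathbf 1)/\sigma=S\mathbf 1+T\mathbf Y$, the conditional density of $(S,T)$ given $\mathbf Y$ is

$$f(s,t)\propto t^{m-2}\prod_{j=1}^mF'(s+tY_j)\,[1-F(s+tY_j)]^{R_j}.$$

It is positive and continuous on $\{t>0\}$.

**Theorem 5.1.** *Theorem 3.1 holds for every such $F$. Theorem 3.2 holds if, in addition, $F$ has a finite mean.*

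The conclusion of Theorem 3.1 is unaffected by an increasing transformation of the time axis. It thus also applies, on the original time scale, to Pareto, Weibull, lognormal and log-logistic bands that are proper, curved and equivariant in logarithmic time.

## 6 Conclusion

No proper equivariant band is admissible with respect to area, maximum width and coverage probability. A curved band can even be narrowed at all time points at once, whereas the trapezoidal band $B_0$ cannot.

Theorems 3.1 and 3.2 do not quantify the improvement. The bound (5) tends to $1-p$ as $|\mu|/\sigma\to\infty$, so nothing is claimed about minimaxity. It remains open exactly which bands with countably many break points share the property of $B_0$.

## Appendix

### A.1 Reduction and two lemmas

Theorem 5.1 is proved together with Theorems 3.1 and 3.2. We refer to the setting of Section 5.2 as the *regular case*.

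Condition on $\mathbf Y$, so that $K$ and $f$ are fixed. Write $z=(s,t)$ and

$$P(M)=\int_Mf,\qquad \rho(w)=\frac1{1+w^2},\qquad w_\eta(z)=\frac{\eta+s}{t}.$$

For a compact convex set $L\subset\{t>0\}$, let

$$D_L(x)=\max_LF(s+tx)-\min_LF(s+tx),$$

and put $D=D_K$. Each $D_L$ is continuous and vanishes at $\pm\infty$. It is integrable if $F$ has a finite mean.

We shall construct $c>0$ and a continuous family of compact convex sets $K(w)$, $w\in\mathbb R$, such that

$$P\{z:z\in K(w_\eta(z))\}\ge P(K)+c\rho(\eta)\qquad\text{for all }\eta,\tag{8}$$

and such that each $D_{K(w)}$ is smaller than $D$ in the sense of the theorem in question. Then set

$$B^*=\{(\hat\mu+\hat\sigma x,\ F(s+tx)):\ x\in\mathbb R,\ (s,t)\in K(\hat\mu/\hat\sigma)\}.$$

This band has the required size, because $D_B(\hat\mu+\hat\sigma x)\ge D(x)$. By (3), integrating (8) over $\mathbf Y$ gives (5).

The choices can be made measurably in $\mathbf Y$. The set $K(\mathbf Y)$ is the closure of the rational points of (4), so it depends measurably on $\mathbf Y$. The pairs $(K(\cdot),c)$ range over a Polish space. The size requirements are Borel conditions, because they compare continuous functions on $\sigma$-compact sets. Condition (8) need only be checked for rational $\eta$, because its left side is upper semicontinuous. The Jankov–von Neumann theorem [15, Theorem 18.1] states that a Borel subset of a product of Polish spaces admits a universally measurable selection on its projection. This gives a Borel choice outside a null set, on which we put $B^*=B$.

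*Boundary measures.* Let $h$ be the support function of $K$ on the unit circle $\Omega$, and let $e(x)=(1,x)/\sqrt{1+x^2}$. Then

$$u(x)=\sqrt{1+x^2}\,h(e(x)),\qquad \ell(x)=-\sqrt{1+x^2}\,h(-e(x)).$$

Let $\Lambda$ be the measure on $\partial K$ with density $f$ with respect to arc length. The outer unit normal $N(z)$ is unique $\Lambda$-almost everywhere. Let $\nu$ be the image of $\Lambda$ under $N$. Since $f>0$ on $K$, the measure $\nu$ has the same null sets as the surface area measure of $K$. Consequently:

- $\nu$ has an atom at $\omega$ if and only if $K$ has an edge with normal $\omega$;
- $e(x)$ lies outside the support of $\nu$ if and only if $u$ is affine near $x$, and likewise for $-e(x)$ and $\ell$;
- every open half-circle has positive $\nu$-measure.

*Deformations.* For $b\in C(\Omega)$, define

$$K[b]=\{z:\langle z,\omega\rangle\le h(\omega)+b(\omega)\text{ for all }\omega\in\Omega\}.$$

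For small $\|b\|_\infty$, this is a convex body that depends continuously on $b$. Its points satisfy

$$\ell(x)-\sqrt{1+x^2}\,b(-e(x))\ \le\ s+tx\ \le\ u(x)+\sqrt{1+x^2}\,b(e(x)).\tag{9}$$

The function $b_*(\omega)=-\max\{\omega_1,0\}$ lowers the upper bound in (9) by 1 and leaves the lower bound unchanged.

Suppose that, in the exponential case, $K$ touches the line $s=0$. Then $0\notin I$, and every $b$ used below vanishes at $(-1,0)$. So the deformed sets always stay in $\{s\ge0\}$, and we may replace $f$ by the continuous function that formula (2) defines on all of $\{t>0\}$.

We use finite sums

$$\Psi(\omega,w)=\sum_{j\ge0}\varphi_j(w)\,b_j(\omega),\qquad b_j\in C(\Omega),$$

of two types. Either all $\varphi_j\equiv1$, or $\varphi_j(w)=\rho(w-w_j)$ with $w_0=0$. For both types, the ratios $\varphi_j/\varphi_0$ are bounded. Moreover, the function

$$(\eta,z)\mapsto\varphi_j(w_\eta(z))/\varphi_0(\eta)\tag{10}$$

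extends continuously to $[-\infty,\infty]\times\{t>0\}$. For the second type, its value at $\eta=\pm\infty$ is $t^2$.

The first lemma is a uniform version of Aleksandrov's variational lemma; cf. [19, Section 7.5].

**Lemma A.1.** *Suppose that, for some $c>0$,*

$$\int\Psi(N(z),w_\eta(z))\,d\Lambda(z)\ge2c\,\varphi_0(\eta)\qquad\text{for all }\eta.\tag{11}$$

*Then, for all sufficiently small $\varepsilon>0$, the family $K(w)=K[\varepsilon\Psi(\cdot,w)]$ satisfies (8) with constant $c\varepsilon$.*

*Proof.* Since $\varphi_0\ge\rho$, it suffices to show that the left side of (8) exceeds $P(K)$ by at least $c\varepsilon\varphi_0(\eta)$. Suppose this fails along sequences $\varepsilon_i\to0$ and $\eta_i\to\eta\in[-\infty,\infty]$. Put

$$\tau_i=\varepsilon_i\varphi_0(\eta_i),\qquad\Phi_i(\omega,z)=\Psi(\omega,w_{\eta_i}(z))/\varphi_0(\eta_i).$$

Let $L\subset\{t>0\}$ be a compact neighbourhood of $K$. By the continuity of (10), $\Phi_i$ converges uniformly on $\Omega\times L$ to a continuous function $\Phi$. By (11), $\int\Phi(N(z),z)\,d\Lambda\ge2c$. For large $i$, the set in (8) is

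$$M_i=\{z\in L:\langle z,\omega\rangle\le h(\omega)+\tau_i\Phi_i(\omega,z)\text{ for all }\omega\}.$$

Move the origin to an interior point of $K$, so that $\min h>0$. Write points of the plane as $(1+\tau_iy)z$ with $z\in\partial K$. The area element is $\tau_i(1+\tau_iy)h(N(z))\,dy$ times arc length. Since the $\Phi_i$ are uniformly bounded, $M_i$ and $K$ differ only where $|y|\le C$, with $C$ independent of $i$.

Fix $y$ and a point $z\in\partial K$ with unique normal $N$.

If $yh(N)>\Phi(N,z)$, then $(1+\tau_iy)z$ violates the constraint at $\omega=N$ for large $i$.

If $yh(N)<\Phi(N,z)$, then it satisfies all constraints for large $i$. For $\omega$ near $N$, this follows from $(1+\tau_iy)\langle z,\omega\rangle\le h(\omega)+\tau_iyh(\omega)$. For the remaining $\omega$, the difference $h(\omega)-\langle z,\omega\rangle$ is bounded away from zero.

Dominated convergence now gives

$$\frac{P(M_i)-P(K)}{\tau_i}\longrightarrow\int\Phi(N(z),z)\,d\Lambda(z)\ge2c,$$

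a contradiction. ∎

**Lemma A.2.** *Let $[z_1,z_1']$ and $[z_2,z_2']$ be segments in $\{t>0\}$ that meet and lie on different lines. Suppose that the $t$-coordinates of their endpoints satisfy $t_j>t_j'$. Then there are $w_1,w_2\in\mathbb R$ and $c>0$ such that*

$$\sum_{j=1}^2\big[\rho(w_\eta(z_j)-w_j)-\rho(w_\eta(z_j')-w_j)\big]\ge c\rho(\eta)\qquad\text{for all }\eta.$$

*Proof.* Write the $j$-th line as $s=w_jt-\eta_j$. On this line, $w_\eta(z)-w_j=(\eta-\eta_j)/t$. Hence the $j$-th summand is zero at $\eta_j$ and positive elsewhere. Its ratio to $\rho(\eta)$ tends to $t_j^2-t_j'^2>0$ as $|\eta|\to\infty$.

The two lines meet in $\{t>0\}$, so they do not meet on $\{t=0\}$. Thus $\eta_1\ne\eta_2$. The sum divided by $\rho(\eta)$ is therefore continuous and positive on $[-\infty,\infty]$. ∎

### A.2 Proof of Theorem 3.1

Let $k$ be continuous with compact support in $I$. Define $b^k\in C(\Omega)$ by

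$$b^k(e(x))=\frac{k(x)}{\sqrt{1+x^2}\,F'(u(x))},\qquad b^k(-e(x))=\frac{-k(x)}{\sqrt{1+x^2}\,F'(\ell(x))}$$

for $x\in I$, and by $b^k=0$ elsewhere. We take

$$\Psi=\delta\varphi_0b_*+\sum_{j\ge1}\varphi_jb^{k_j},\qquad\delta>0,$$

and $K(w)=K[\varepsilon\Psi(\cdot,w)]$.

*Step 1: every such choice narrows the band.* Put $\tau=\varepsilon\varphi_0(w)\in(0,\varepsilon]$ and $k_w=\sum_{j\ge1}\varphi_j(w)k_j/\varphi_0(w)$. The functions $k_w$ are uniformly bounded and supported in one compact set $I_0\subset I$. On $I_0$, inequality (9) gives

$$D_{K(w)}\le F\Big(u+\frac{\tau k_w}{F'(u)}-\tau\delta\Big)-F\Big(\ell+\frac{\tau k_w}{F'(\ell)}\Big)=D-\tau\delta F'(u)+o(\tau),$$

uniformly in $x$ and $w$. For small $\varepsilon$, this is less than $D$.

Outside $I_0$, we have $D_{K(w)}\le F(u-\tau\delta)-F(\ell)\le D$. The last inequality is strict wherever $D>0$.

It remains to satisfy (11). By the continuity of (10), the term $\delta\varphi_0b_*$ changes the integral in (11) by at most $C\delta\varphi_0(\eta)$. So it suffices to satisfy (11) with $\delta=0$ and then to take $\delta$ small.

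*Step 2: the unbalanced case.* Splitting the integral between the arcs $e(I)$ and $-e(I)$, write

$$\int b^k\,d\nu=\int k\,d\nu_+-\int k\,d\nu_-.$$

This defines locally finite measures $\nu_+$ and $\nu_-$ on $I$. If $\nu_+\ne\nu_-$, some $k_1$ makes the integral positive. Then (11) holds with $\varphi_0=\varphi_1\equiv1$.

*Step 3: two crossing chords.* Now let $\nu_+=\nu_-$. The support of this measure is the set of break points, which is uncountable. There are only countably many atoms. Choose nine points of the support that are not atoms, and keep the first, third, fifth, seventh and ninth. This gives $x_0<\dots<x_4$ such that neither $u$ nor $\ell$ is affine between consecutive points.

The faces of $K$ with normals $e(x_i)$ and $-e(x_i)$ are single points, say $z_i^+$ and $z_i^-$. Their $t$-coordinates are $u'(x_i)$ and $\ell'(x_i)$. The former increase strictly with $i$, and the latter decrease strictly. Hence there are $i<j$ in $\{1,2,3\}$ for which neither chord $[z_i^+,z_i^-]$ nor $[z_j^+,z_j^-]$ is horizontal.

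The $t$-coordinates of these four points lie strictly between the extreme values of $t$ on $K$. The horizontal sections of $K$ through them therefore have positive length. The points $z_i^+,z_j^+$ are right endpoints of their sections, and $z_i^-,z_j^-$ are left endpoints. So $z_i^+,z_j^+,z_i^-,z_j^-$ are four distinct extreme points of $K$ in counterclockwise order. The two chords are the diagonals of a convex quadrilateral, and Lemma A.2 applies to them. Let $\varphi_0=\rho$, and let $\varphi_1,\varphi_2$ be the translates of $\rho$ given by that lemma.

*Step 4: localization.* Choose $k\ge0$, supported near $x_i$, with $\int k\,d\nu_+=\int k\,d\nu_-=1$. Then $b^k(N(z))\,d\Lambda(z)$ is a difference of two probability measures. As the support of $k$ shrinks, they concentrate at $z_i^+$ and $z_i^-$, because these faces are single points.

Let $k_1=\pm k$, with the sign that gives positive weight to the endpoint with larger $t$. Define $k_2$ in the same way at $x_j$. The functions (10) are equicontinuous in $z\in K$, uniformly in $\eta$. As the supports shrink, the integral in (11) with $\delta=0$ therefore differs from the sum in Lemma A.2 by $o(1)\rho(\eta)$, uniformly in $\eta$. So (11) holds for small supports.

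Lemma A.1 and Step 1 complete the proof. ∎

### A.3 Proof of Theorem 3.2

If $K$ has uncountably many break points, use the family from Section A.2. The width functions are integrable and attain their maxima, so both the area and the maximum width decrease strictly. Assume from now on that the break points are countable.

*Step 1: an edge exists.* In the regular case, the open half-circle $e(\mathbb R)$ has positive $\nu$-measure. The support of $\nu$ on it is countable, so it contains an atom $\omega_0$.

In the exponential case, $I=(x_*,\infty)$, where $\ell(x_*)=0$ and $x_*\le0$. Let $\bar t=\max_Kt$, and replace $K$ by the convex hull of $K$ and $z_*=(-x_*\bar t,\bar t)$. This does not decrease $P(K)$.

It also leaves $F(\ell)$ and $F(u)$ unchanged. Indeed, the value of $s+tx$ at $z_*$ is $\bar t(x-x_*)$, which is nonpositive for $x\le x_*$. For $x>x_*$, it is at least the value at a point of $K$ with $s+tx_*=0$, and at most the value at a point of $K$ with $t=\bar t$.

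For every $x<x_*$, the point $z_*$ is now the only minimizer of $s+tx$ on $K$. The directions $-e(x)$ with $x<x_*$ therefore carry no mass. Together with $e(I)$ and $(0,1)$, they form an open half-circle. Hence $\nu$ has an atom $\omega_0$ in $e(I)\cup\{(0,1)\}$.

*Step 2: the band is not widest there.* Suppose that $\omega_0=e(x_0)$ with $x_0\in I$. Then $u'$ jumps upwards at $x_0$, while $\ell'$ can only jump downwards. So $D'(x_0+)>D'(x_0-)$, which implies $D(x_0)<\max D$. If $\omega_0=(0,1)$, put $x_0=\infty$, and recall that $D(x)\to0$ as $x\to\infty$.

*Step 3: pushing the edge outwards.* Fix $\delta>0$ with

$$\nu(\{\omega_0\})+\delta\int b_*\,d\nu>0.$$

Let $0\le b\le1$ be continuous and supported in a short arc around $\omega_0$, with $b(\omega_0)=1$. By Lemma A.1, the constant family $K^*=K[\varepsilon(b+\delta b_*)]$ satisfies (8) for small $\varepsilon$.

The lower boundary of the band does not decrease, since $b(-e(x))=0$ for $x\in I$. Let $I_0=\{x:b(e(x))>0\}$. Outside $I_0$, inequality (9) gives $D_{K^*}\le D$, strictly where $D>0$. Fix a nondegenerate compact interval in $I\setminus\{x_0\}$. For short arcs and small $\varepsilon$, the area over this interval decreases by at least $c_1\varepsilon$, where $c_1>0$ does not depend on the arc.

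On $I_0$, inequality (9) gives $D_{K^*}\le D+\varepsilon\psi$. Here $\psi$ is a constant if $x_0$ is finite, and $\psi(x)=\sqrt{1+x^2}\,e^{-u(x)}$ if $x_0=\infty$. In both cases, $\psi$ is bounded and integrable near $x_0$ and does not depend on the arc.

Choose the arc so short that $\int_{I_0}\psi<c_1$ and $\sup_{I_0}D<\max D$. For small $\varepsilon$, it follows that $\int D_{K^*}<\int D$ and $\max D_{K^*}<\max D$. ∎

### A.4 Proof of Theorem 3.3

The section of $B_0$ is $\{0\}$ at times up to $\hat\mu-\kappa\hat\sigma$, and it has positive length afterwards. At time $\hat\mu+m\hat\sigma/n$, it equals $[F(v_1),F(v_2)]$. Hence $B_0$ covers $F_\vartheta$ if and only if

$$S\le\kappa T\qquad\text{and}\qquad v_1\le S+mT/n\le v_2.$$

So $B_0$ is proper, and its equivariance is clear. The variable $nS+mT$ has cdf $G_m$ and is independent of $S/T$. Together with $P(S>\kappa T)=Ee^{-n\kappa T}$, this gives the stated level.

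For the second assertion, fix $\mu$. We apply Blyth's method [4] in $\ln\sigma$; cf. [13]. Put

$$V=\hat\mu-\mu+m\hat\sigma/n,\qquad\xi=\ln V,\qquad\mathbf Z=(\mathbf X-\mu\mathbf 1)/V.$$

The vector $\mathbf Z$ is independent of $\xi$, and its law is free of $\sigma$. The variable $\xi-\ln\sigma$ has density $g(y)\propto\exp(my-ne^y)$.

Let $q$ be a positive multiple of $\frac{d}{dy}F(e^y)=\exp(y-e^y)$. The function $\ln(g/q)$ is strictly concave. By (6), the multiple can be chosen so that

$$J_0=[\ln v_1,\ln v_2]=\{g\ge q\},$$

and both zeros of $g-q$ are simple. There is a constant $C$ such that, for all Borel sets $H$,

$$\int_Hg(y)e^{|y|}\,dy\le C\Big(\int_H|g-q|\Big)^{1/2}.\tag{12}$$

Indeed, in a small neighbourhood of a simple zero, the integral of $|g-q|$ over a set is at least a constant times the squared length of that set. Away from the zeros, $ge^{|y|}\le C|g-q|$, because $m\ge2$ and $n>1$. Finally, $|g-q|$ is integrable.

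For a sample $(\xi,\mathbf Z)$, let $J$ be the set of $y$ such that $B$ covers $F_{(\mu,\exp(\xi-y))}$. The event $M=\{\hat\mu-\mu\le\kappa\hat\sigma\}$ depends only on $\mathbf Z$. For $B_0$, the corresponding set is $J_0$ on $M$ and is empty off $M$.

Off $M$, the section of $B$ at $\hat\mu-\kappa\hat\sigma>\mu$ contains at most one point. So $J$ contains at most one point.

On $M$, the section of $B$ at $\mu+V$ contains $F(e^y)$ for all $y\in J$. Its length is at most $F(v_2)-F(v_1)$, so $\int_Jq\le\int_{J_0}q$. Therefore

$$\int(\mathbb 1_J-\mathbb 1_{J_0})\,g\ \le\ -\Delta,\qquad\text{where }\Delta=\int_{J\triangle J_0}|g-q|.$$

For $j\in\mathbb N$, let $\pi_j(y)=e^{-|y|/j}$. Then $|\pi_j(\xi-y)-\pi_j(\xi)|\le\pi_j(\xi)e^{|y|}/j$. Integrate the difference of the two coverage probabilities against $\pi_j(\ln\sigma)\,d\ln\sigma$. With $E$ denoting expectation over $\mathbf Z$, inequality (12) gives

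$$0\le E\,\mathbb 1_M\iint(\mathbb 1_J-\mathbb 1_{J_0})(y)\,g(y)\,\pi_j(\xi-y)\,dy\,d\xi\le E\,\mathbb 1_M\int\Big(-\Delta+\frac Cj\sqrt\Delta\Big)\pi_j(\xi)\,d\xi.$$

Put $a_j=E\,\mathbb 1_M\int\Delta\,\pi_j(\xi)\,d\xi$, which is finite. The Cauchy–Schwarz inequality yields $a_j\le(C/j)\sqrt{2ja_j}$, so $a_j\le2C^2/j$. Since $a_j$ is nondecreasing in $j$, we get $\Delta=0$ almost everywhere on $M$.

This holds for every $\mu$. By Fubini's theorem, almost surely $B$ covers $F_\vartheta$ for almost all $\vartheta\in C_0$. Each section of $B$ then contains the interior of the corresponding section of $B_0$, and it contains $0$ where the latter is $\{0\}$. Together with $D_B\le D_{B_0}$, this gives $B\subseteq B_0$ and $D_B=D_{B_0}$. ∎

### A.5 Proof of Theorem 3.4

Replacing $\hat\sigma$ by $\hat\sigma/\lambda$ contracts the band horizontally about $\hat\mu$. This gives the statements on area and width.

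The contraction occurs if and only if $|n\eta+nS|\le rmT$. It changes the limits for $mT$ to $\lambda\beta_1$ and $\lambda\beta_2$. Define the nondecreasing function

$$Q(y)=P(\alpha_1\le nS\le\alpha_2,\ |n\eta+nS|\le ry),$$

and write $G=G_{m-1}$. The coverage probability minus $1-p$ is at least

$$\int_{\beta_2}^{\lambda\beta_2}Q\,dG-\int_{\beta_1}^{\lambda\beta_1}Q\,dG\ \ge\ Q(\beta_2)[G(\lambda\beta_2)-G(\beta_2)]-Q(\lambda\beta_1)[G(\lambda\beta_1)-G(\beta_1)].$$

We may assume $Q(\lambda\beta_1)>0$. This number is the standard exponential probability of an interval $[a,a+l]$ with $l\le2r\lambda\beta_1$.

Passing from $\lambda\beta_1$ to $\beta_2$ extends this interval on each side by $d=r(\beta_2-\lambda\beta_1)$, subject to truncation at $\alpha_1$ and $\alpha_2$. Since $l+d\le\alpha_2-\alpha_1$, its length grows by at least $d$. The exponential density is decreasing, so the new interval has at least the probability of $[a,a+l+d]$. Thus

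$$\frac{Q(\beta_2)}{Q(\lambda\beta_1)}\ge\frac{1-e^{-l-d}}{1-e^{-l}}\ge\frac{1-e^{-r(\lambda\beta_1+\beta_2)}}{1-e^{-2r\lambda\beta_1}},$$

because the middle term decreases in $l$. Condition (7) completes the proof. ∎
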